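\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\Fail}{\mathit{Fail}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\Duel}{\mathsf{Duel}}
\newcommand{\Test}{\mathsf{Test}}

\title{One Stack in Las Vegas: Pushdown Automata Achieve Vanishing
Average Regret with Two Arms but Not with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with finitely many states cannot play multi-armed bandits
optimally: Liu and Halpern showed that every probabilistic finite
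automaton has linear regret on some Bernoulli bandit. To see whether
finiteness is the real obstacle, we give the automaton an unbounded stack
and unlimited time to think between pulls. With three or more arms, this
is still not enough. Near any bandit with means in $(0,1)$ and $m\ge2$ best
arms, every probabilistic pushdown automaton has linear regret on a
fraction of the bandits that is asymptotically at least $1/2-1/m$. This
constant is best possible. With two arms, a stack does suffice: a simple
recursive protocol has regret $O(\sqrt N)$ after $N$ pulls on each bandit.
This rate is also best possible. A pushdown automaton with sublinear regret
on all two-armed bandits has regret $\Omega(\sqrt N)$ on every one whose
means are distinct and lie in $(0,1)$.
\end{abstract}

\section{INTRODUCTION}

One way to study bounded rationality is to model an agent as a simple
machine and ask which mistakes the machine cannot avoid. Liu and Halpern
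(2020) did this for a gambler facing a multi-armed bandit (MAB) with rewards
in $\{0,1\}$. They call a protocol \emph{optimal} if its average regret
tends to $0$ on every MAB, and they prove that no probabilistic finite
automaton (PFA) is optimal. They then design two PFAs that come close, both
built around a bounded counter that records how far one arm is ahead of
another, real or imagined.

Bandits with finite memory go back to Robbins (1956) and to Cover and
Hellman (1970), who solved the two-armed problem when the reward
distributions are known up to their order. Berg, Ordentlich, and Shayevitz
(2023) survey the area. It is also known that a little unbounded memory can
go a long way. A finite memory with an external clock can achieve vanishing
average regret on two arms (Cover 1968), and a constant number of machine
words gives logarithmic regret with any number of arms (Liau et al.\ 2018).
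So one might expect the theorem of Liu and Halpern to break down once their
counter is allowed to grow.

We show that it survives much more than that. We consider
\emph{probabilistic pushdown automata} (PPDAs), which have a finite control
and an unbounded stack. A PPDA can keep an unbounded count, store
arbitrarily many observations, and run recursive procedures. We also let it
compute for as long as it likes between pulls. Under this convention, two
counters can simulate a Turing machine (Minsky 1961), and so can run any
bandit algorithm. The question is thus what can be done with one stack. The
answer depends on the number of arms.

\emph{With three or more arms, no PPDA is optimal.} Take an MAB with means
in $(0,1)$ in which $m\ge2$ arms are tied for best, and perturb the means
uniformly at random. As the perturbation shrinks, every PPDA has linear
regret with probability at least $1/2-1/m-o(1)$ (Theorem~\ref{thm:main}).
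The constant $1/2-1/m$ cannot be increased (Theorem~\ref{thm:tight}). For
PFAs the corresponding constant is $1-1/m$, so at every such tie a stack is
worth exactly $1/2$.

\emph{With two arms, there is an optimal PPDA.} Its regret after $N$ pulls
is at most $12\sqrt N/\Delta$, where $\Delta>0$ is the difference between
the means (Theorem~\ref{thm:duel}). The dependence on $N$ cannot be
improved. Every optimal PPDA has regret $\Omega(\sqrt N)$ on every
two-armed MAB with distinct means in $(0,1)$ (Theorem~\ref{thm:sqrt}). In
fact, on an MAB with means in $(0,1)$, the regret of a PPDA is either zero
or of the order of a power of $N$ (Corollary~\ref{cor:power}). The
logarithmic growth of Lai and Robbins (1985) never occurs.

As far as we know, these are the first regret bounds for PPDAs on
$K$-armed bandits. The proofs draw on the theory of recursive probabilistic
programs. The equations for return probabilities are due to Esparza,
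Ku\v{c}era, and Mayr (2006) and Etessami and Yannakakis (2009). They also
appear in the work of Mossel and Peres (2005), who studied pushdown automata
reading a coin of unknown bias, and showed that those that halt almost
surely have algebraic output probabilities. Br\'azdil et al.\ (2015) proved
that an almost surely finite running time with infinite mean has tail
$\Omega(1/\sqrt N)$, and Banderier and Drmota (2015) showed that positive
polynomial systems have dyadic critical exponents. We prove the versions of
these tools that we need. Our automata never halt, and the main task is to
understand how the arm that they end up favoring depends on the unknown
means.

\section{MULTI-ARMED BANDITS AND PUSHDOWN AUTOMATA}

Here we fix the model and then work out how often a PPDA pulls each arm of
a given MAB.

\subsection{BANDITS AND OPTIMAL PROTOCOLS}

A $K$-armed MAB is a vector $B=(\mu_1,\dots,\mu_K)\in[0,1]^K$. A pull of
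arm $k$ pays $1$ with probability $\mu_k$ and $0$ otherwise, independently
of the past. We call $B$ \emph{interior} if $B\in(0,1)^K$. Given a protocol
$M$, let $\nu_k(N)$ be the expected number of pulls of arm $k$ among the
first $N$ pulls. With $\mu^*=\max_k\mu_k$, the regret is
\[
\Reg(M,B,N)=\sum_k(\mu^*-\mu_k)\,\nu_k(N).
\]
The protocol is \emph{optimal} if $\Reg(M,B,N)/N\to0$ for all $B$. It
\emph{fails} on $B$ if $\liminf_N\Reg(M,B,N)/N>0$.

\subsection{PROBABILISTIC PUSHDOWN AUTOMATA}

\begin{definition}
A \emph{PPDA} is a tuple $M=(Q,q_0,\Gamma,X_0,\gamma,\delta)$ with the
following components.
\begin{itemize}
\item $Q$ is a finite state set and $\Gamma$ is a finite stack alphabet. A
\emph{head} is a pair $qX$ consisting of a state and a top-of-stack symbol.
\item The run starts in state $q_0$ with stack $X_0$. We write $h_0=q_0X_0$.
\item $\gamma$ maps each head to a distribution on $\{0,1,\dots,K\}$. Action
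$k\ge1$ pulls arm $k$, and action $0$ is a \emph{silent} move.
\item $\delta$ maps a head, an action, and the reward (if any) to a
distribution on pairs consisting of a new state and a word over $\Gamma$ of
length $0$ or $2$. The word replaces the top symbol.
\end{itemize}
We require that, on every MAB, $M$ almost surely makes infinitely many
pulls.
\end{definition}

The probabilities may be arbitrary real numbers, and silent moves cost
nothing. Words of other lengths can be written using silent moves. So
PPDAs include PFAs, automata with one unbounded counter, and recursive
programs whose variables have finite ranges.

Fix $M$. In this section and the next, MABs are interior unless we say
otherwise. Note that the finite runs of positive probability are the same
for all interior MABs.

A \emph{call} of a head $h$ starts at a time when the head is $h$ and lasts
until the stack first becomes shorter than it was at that time. If this
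happens in state $r$, the call \emph{returns in $r$}. The first move of a
call either returns at once, or produces a head $g$ on top of a symbol $Z$.
In the second case it is followed by a call of $g$ and, if that call returns
in $s$, by a call of $sZ$. These calls are its \emph{children}. Thus a call
is the root of a tree, and each of its moves is the first move of exactly
one call in the tree.

Write $h\to g$ if a call of $h$ has, with positive probability, a child that
is a call of $g$. Let $R(h)$ be the set of heads reachable from $h$,
including $h$. We discard the heads outside $R(h_0)$. A \emph{class} is a
strongly connected component of this graph, and a set of heads is
\emph{closed} if no edge leaves it. None of these notions depends on $B$.

A head is \emph{safe} at $B$ if its calls return almost surely. The safe
heads form a closed set, and $h_0$ is never safe.

\subsection{RETURN PROBABILITIES}

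Let $G_{h,r}=G_{h,r}(B)$ be the probability that a call of $h$ returns in
$r$. The set $V=\{(h,r):G_{h,r}>0\}$ does not depend on $B$. Let $a_{h,r}$
be the probability that the first move returns in $r$, and let $b_{h,g,Z}$
be the probability that it produces $g$ on top of $Z$. Both are affine
functions of $B$. Define $F=F_B$ on $\mathbb R^V$ by
\[
F_{h,r}(x)=a_{h,r}+\sum_{g,Z,s}b_{h,g,Z}\,x_{g,s}\,x_{sZ,r},
\]
where variables outside $V$ are read as $0$. The iterate $F^n(0)$ accounts
for the returning calls whose trees have fewer than $n+1$ levels. So
$F^n(0)\uparrow G$, and $G$ is the least nonnegative fixed point of $F$.

Draw an edge from $i\in V$ to $j\in V$ if $x_j$ occurs in $F_i$, and call the
strongly connected components \emph{blocks}. If $A$ is a closed set of
heads, then $V_A=\{(h,r)\in V:h\in A\}$ is a union of blocks, and its
equations involve no other variables.

For a block $E$ and $x>0$, the $E\times E$ submatrix $F'(x)_E$ of the
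Jacobian is irreducible, or is the $1\times1$ zero matrix. By the
Perron--Frobenius theorem, its spectral radius $\rho(F'(x)_E)$ is a simple
eigenvalue with positive left and right eigenvectors. We call $E$
\emph{critical} at $B$ if $\rho(F'(G)_E)=1$. Let $H_E$ be the part of $F_E$
that has degree two in the variables of $E$. If $x$ and $x'$ agree on all the
variables outside $E$ that occur in $F_E$, then
\begin{equation}\label{eq:quad}
F_E(x)-F_E(x')=F'(x)_E\,(x_E-x'_E)-H_E(x_E-x'_E).
\end{equation}
Facts like the following are standard for such systems; see Etessami and
Yannakakis (2009).

\begin{lemma}\label{lem:lfp}
Let $A$ be closed, and let $x>0$ be a fixed point of $F$ on $V_A$.
\begin{enumerate}
\item[(a)] If $E\subseteq V_A$ is a block with $\rho(F'(x)_E)=1$, then
$H_E\not\equiv0$.
\item[(b)] $x=G$ on $V_A$ if and only if $\rho(F'(x)_E)\le1$ for all blocks
$E\subseteq V_A$.
\end{enumerate}
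Moreover, $G(B)$ is continuous on the set of interior MABs.
\end{lemma}

\begin{proof}
For a block $E$, let $\rho$ and $v$ be the spectral radius and a positive
left eigenvector of $F'(x)_E$.

(a) If $H_E\equiv0$, then $x_E=F'(x)_Ex_E+c$, where $c\ge0$ collects the
monomials with no variable in $E$. There is such a monomial, since otherwise
$F^n(0)$ would vanish on $E$ for all $n$. Hence
$(1-\rho)\,v\cdot x_E=v\cdot c>0$.

(b) For $0<z<1$, let $\widehat G(z)$ be defined like $G$, with each returning
run weighted by $z$ to the power of its number of moves. Then
$\widehat G=zF(\widehat G)$, so
$\widehat G'=F(\widehat G)+zF'(\widehat G)\widehat G'$. The vectors
$\widehat G'$ and $F(\widehat G)$ are positive, so
$z\,\rho(F'(\widehat G)_E)<1$. Letting $z\to1$ gives $\rho(F'(G)_E)\le1$.

Conversely, suppose that all the spectral radii at $x$ are at most $1$, but
$d=x-G\ge0$ is nonzero. Choose a block $E$ with $d_E\ne0$ such that $d$
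vanishes on all other blocks reachable from $E$. Since $d\ge F'(G)d$, every
entry of $d_E$ is positive. By \eqref{eq:quad},
\[
(1-\rho)\,v\cdot d_E+v\cdot H_E(d_E)=0.
\]
Both terms are nonnegative. The first is positive if $\rho<1$, and the second
is positive if $\rho=1$, by (a). This is a contradiction.

Finally, let $B_n\to B$. A limit point of $G(B_n)$ is a nonnegative fixed
point of $F_B$, so it is at least $G(B)>0$. Its spectral radii are at most
$1$, so it equals $G(B)$ by (b).
\end{proof}

\subsection{HOW OFTEN EACH ARM IS PULLED}

Imagine that an observer \emph{marks} each pull independently with
probability $\lambda$. Let $\phi^k_h(\lambda)$ be the probability that a call
of $h$ contains a marked pull and that the first one is a pull of arm $k$.
Let $\phi_h=\sum_k\phi_h^k$. We write $\gtrsim$ and $\asymp$ for inequality
and equality up to positive constant factors, as $\lambda\to0$ or
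$N\to\infty$. These constants, and those in $O$ and $\Omega$, may depend on
$M$ and $B$.

The index $T$ of the first marked pull of the whole run is geometric and
independent of the run. Since $\Pr(T=t)=\lambda\Pr(T\ge t)$, we have
$\phi^k_{h_0}(\lambda)=\lambda\,\Ex[\nu_k(T)]$. For $\lambda=1/(2N)$ we have
$\Pr(T\ge N)\ge1/2$. So for every MAB, interior or not,
\begin{equation}\label{eq:abel}
\nu_k(N)\le4N\,\phi^k_{h_0}\bigl(1/(2N)\bigr).
\end{equation}

\begin{lemma}\label{lem:tauber}
If $\phi^k_{h_0}\asymp\lambda^\alpha$, then $0\le\alpha\le1$ and
$\nu_k(N)\asymp N^{1-\alpha}$.
\end{lemma}

\begin{proof}
We have $\alpha\ge0$ because $\phi^k_{h_0}\le1$, and $\alpha\le1$ because
$\Ex[\nu_k(T)]$ does not decrease as $\lambda$ decreases. Put
$\beta=1-\alpha$. By \eqref{eq:abel}, $\nu_k(N)\le c_1N^\beta$ for all $N$.
Now take $\lambda=L/N$ with $L\ge1$ fixed. By memorylessness and Jensen's
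inequality, for large $N$,
\[
c_2(N/L)^\beta\le\Ex[\nu_k(T)]\le\nu_k(N)+c_1e^{-L}(N+N/L)^\beta,
\]
where $c_1,c_2>0$ do not depend on $L$. A large $L$ gives the lower bound.
\end{proof}

Let $W_{h,g}=W_{h,g}(\lambda)$ be the expected number of children of a call
of $h$ that are calls of $g$ and that begin before any pull of the call of
$h$ is marked. The rows of $W$ sum to at most $2$. The entry $W_{h,g}$ is zero
unless $h\to g$, and in that case it is bounded away from $0$ for
$\lambda\le1/2$. Let $\gamma^k_h$ be the probability of action $k$ at head
$h$. Splitting according to the depth of the call whose first move is the
first marked pull, we get
\begin{equation}\label{eq:series}
\phi^k=\lambda\sum_{n\ge0}W^n\gamma^k.
\end{equation}
In particular $\phi^k\ge W\phi^k$, so
\begin{equation}\label{eq:down}
\phi^k_{h_0}\gtrsim\phi^k_g\quad\text{for every head }g.
\end{equation}

\begin{definition}
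The \emph{type} of $h$ at $B$ consists of the set $A$ of safe heads in
$R(h)$, together with the set of critical blocks contained in $V_A$.
\end{definition}

The type of $h$ determines the type of every head in $R(h)$. It also
determines the orders of magnitude that we need.

\begin{proposition}\label{prop:type}
For every head $h$ and arm $k$:
\begin{enumerate}
\item[(a)] either $\phi_h\equiv0$, or $\phi_h\asymp\lambda^\alpha$ with
$\alpha\in\{0\}\cup\{1,\frac12,\frac14,\dots\}$, and $\phi_h\asymp1$ if $h$ is
unsafe;
\item[(b)] either $\phi^k_h\equiv0$, or $\phi^k_h\asymp\lambda^\alpha$ for a
dyadic rational $\alpha\ge0$.
\end{enumerate}
In both parts, the alternative that holds and the value of $\alpha$ depend on
$B$ only through the type of $h$.
\end{proposition}

\begin{proof}
We write $|\cdot|$ for the sum of the entries of a nonnegative vector.

(a) Every head is called with positive probability. So a call that never
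returns almost surely makes infinitely many pulls, and $\phi_h\asymp1$ if $h$
is unsafe.

Suppose that $h$ is safe, and work on $V_{R(h)}$. Let $G^\lambda_{g,r}$ be the
probability that a call of $g$ returns in $r$ with no marked pull, and let
$d=G-G^\lambda$. Then $\phi_h=\sum_rd_{h,r}$, and $d\to0$ as $\lambda\to0$.
Let $F^{\rm p}$ be the part of $F$ that comes from moves that pull an arm. Then
$G^\lambda=F(G^\lambda)-\lambda F^{\rm p}(G^\lambda)$, so
\[
d=F(G)-F(G^\lambda)+\lambda F^{\rm p}(G^\lambda)\ \ge\ F'(G^\lambda)\,d.
\]
The inequality shows that the entries of $d$ in any one block $E$ are within
constant factors of each other. Let $x'$ equal $G^\lambda$ on $E$ and $G$
elsewhere. By \eqref{eq:quad},
\[
d_E=F'(G)_E\,d_E-H_E(d_E)+\iota,\qquad\text{where }
\iota=F_E(x')-F_E(G^\lambda)+\lambda F^{\rm p}_E(G^\lambda)\ge0 .
\]
Since $G^\lambda\to G>0$, we have
$|\iota|\asymp\lambda\,\mathbf 1[F^{\rm p}_E\not\equiv0]+\sum_jd_j$, where $j$
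ranges over the variables outside $E$ that occur in $F_E$. Let $\rho\le1$ and
$v$ be the spectral radius and a positive left eigenvector of $F'(G)_E$. Then
\[
(1-\rho)\,v\cdot d_E+v\cdot H_E(d_E)=v\cdot\iota .
\]
If $E$ is not critical, this gives $|d_E|\asymp|\iota|$. If $E$ is critical, it
gives $|d_E|\asymp|\iota|^{1/2}$, by Lemma~\ref{lem:lfp}(a). The claim follows
by induction over the blocks.

(b) We use induction over the classes. Let $C$ be the class of $h$, and let
$W_C$ be the corresponding submatrix of $W$. A path that leaves $C$ never comes
back, so \eqref{eq:series} gives $\phi^k=U\psi^k$ on $C$, where
\[
U=\sum_{n\ge0}W_C^n,\qquad
\psi^k_f=\lambda\gamma^k_f+\sum_{g\notin C}W_{f,g}\,\phi^k_g\quad(f\in C).
\]
By induction, each $|\psi^k|$ is zero or has the order of a dyadic power of
$\lambda$, as determined by the type of $h$. If all of them are zero, we are
done. Otherwise, note that $U\ge W_CU$ and $U\ge UW_C$. As $C$ is strongly
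connected, all the entries of $U$ are within constant factors of each other.
They are finite, because $\phi^k\le1$ for every $k$. Hence
\[
\phi^k_h\asymp\phi_h\cdot\frac{|\psi^k|}{\sum_j|\psi^j|},
\]
and the claim follows from (a).
\end{proof}

Combining this with Lemma~\ref{lem:tauber} gives the following.

\begin{corollary}\label{cor:power}
For every PPDA $M$ and interior MAB $B$, either $\Reg(M,B,N)=0$ for all $N$, or
$\Reg(M,B,N)\asymp N^\beta$ for a dyadic rational $\beta\in[0,1]$.
\end{corollary}

If $h$ is unsafe at $B$, then Proposition~\ref{prop:type} shows that
$\phi^k_h\asymp1$ for some arm $k$. Call the least such $k$ the
\emph{favorite} of $h$ at $B$. By \eqref{eq:down} and Lemma~\ref{lem:tauber},
a favorite is pulled $\Omega(N)$ times in expectation. We have proved:

\begin{corollary}\label{cor:fav}
The favorite of an unsafe head depends only on the head and its type. If it is
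not a best arm of $B$, then $M$ fails on $B$.
\end{corollary}

\section{PUSHDOWN AUTOMATA AND NON-OPTIMALITY}

\subsection{THREE OR MORE ARMS}

\begin{definition}
For an interior MAB $B_0$ and small $t>0$, let $\Fail(M,B_0,t)$ be the
probability that $M$ fails on $B_0+tw$, where $w$ is uniform on $[-1,1]^K$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $M$ be a PPDA, and let $B_0$ be an interior MAB with exactly $m\ge2$ best
arms. Then
\[
\liminf_{t\to0}\Fail(M,B_0,t)\ \ge\ \frac12-\frac1m .
\]
In particular, if $K\ge3$, then every PPDA fails on a set of MABs of positive
measure, and no PPDA is optimal.
\end{theorem}

It helps to compare this with the case of a PFA. There, some reachable
recurrent state pulls some arm $k$, so $k$ is pulled at a linear rate on
\emph{every} interior MAB. The PFA thus fails on a fraction at least $1-1/m$ of
the MABs near $B_0$, and always pulling one of the tied arms matches this. A
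PPDA can do better, because whether a call returns can depend on the means.
Indeed, Liu and Halpern show that a PFA fails on some permutation of almost
every MAB, and this is false for PPDAs (see Corollary~\ref{cor:gap}).

Our argument rests on parity instead. Near $B_0$, whether a head is safe is
decided by the signs of finitely many analytic functions. If such a function
has an even leading term, it cannot tell $B_0+tw$ from $B_0-tw$. If it has an
odd leading term, it is positive in half of all directions, whereas each tied
arm is best in only a fraction $1/m$ of them.

We first produce the analytic functions. The difficulty is that $I-F'(G)$ is
singular when there is a critical block. We get around this by restricting to
vectors whose rows sum to $1$. Mossel and Peres (2005) use the same restriction
to single out a unique solution, and it is close in spirit to the shift
technique of He, Meini, and Rhee (2001).

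\begin{lemma}\label{lem:analytic}
Let $B_0$ be interior, and let $A$ be the set of heads that are safe at $B_0$.
There are real-analytic functions $\rho_E$ on a ball around $B_0$, one for each
block $E\subseteq V_A$, such that for all $B$ in the ball:
\begin{enumerate}
\item[(a)] $h$ is safe at $B$ if and only if $h\in A$ and $\rho_E(B)\le1$ for
all blocks $E\subseteq V_{R(h)}$;
\item[(b)] if $h$ is safe at $B$, then a block $E\subseteq V_{R(h)}$ is critical
at $B$ if and only if $\rho_E(B)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work on $V_A$. Define $\sigma:\mathbb R^{V_A}\to\mathbb R^A$ by
$(\sigma x)_h=\sum_rx_{h,r}$. Let $\mathcal S=\{x:\sigma x=\mathbf 1\}$ and
$\mathcal Z=\ker\sigma$. Since $A$ is closed, every $F_B$ maps $\mathcal S$ to
itself. Write $G=G(B_0)\in\mathcal S$ and $J=F'_{B_0}(G)$, so that
\begin{equation}\label{eq:J}
(Jy)_{h,r}=\sum_{g,Z,s}b_{h,g,Z}\bigl(y_{g,s}G_{sZ,r}+G_{g,s}y_{sZ,r}\bigr).
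\end{equation}
Let $W$ be the matrix $W(0)$ at $B_0$, restricted to $A$. Summing \eqref{eq:J}
over $r$ gives $\sigma J=W\sigma$. Since $\sigma$ is onto, every eigenvalue of
$W$ is an eigenvalue of $J$. So $\rho(W)\le1$, by Lemma~\ref{lem:lfp}(b).

We claim that $I-J$ is invertible on $\mathcal Z$. Suppose instead that $Jy=y$
for some nonzero $y\in\mathcal Z$. Choose a class $C$ such that $y$ is nonzero at
some head $h\in C$, but vanishes on all other classes reachable from $C$. Give a
call of $g$ that returns in $s$ the \emph{score} $y_{g,s}/G_{g,s}$. Run a call of
$h$ on $B_0$, and let $\xi_n$ be the total score of the calls at depth $n$ in its
tree. Then
\begin{equation}\label{eq:score}
\Ex\bigl[\xi_n\,\mathbf 1\{\text{the call of $h$ returns in }r\}\bigr]
=(J^ny)_{h,r}=y_{h,r}.
\end{equation}
The first equality holds for all heads in $A$, by induction on $n$. It is
immediate for $n=0$. Conditioning on the first move, and on the state in which
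the first child returns, gives the recursion \eqref{eq:J}.

There are at most $2^n$ calls at depth $n$, and they occupy disjoint intervals of
time. Given the history up to the start of one of them, with head $g$, its score
has mean $\sum_sy_{g,s}=0$. So the scores are martingale differences. They are
bounded, and they vanish for heads outside $C$. Hence
\[
\Ex[\xi_n^2]\le c\sum_{g\in C}(W_C^n)_{h,g}
\]
for a constant $c$. The right side is bounded in $n$, because $W_C$ has a positive
right eigenvector with eigenvalue at most $1$. On the other hand, $h$ is safe, so
the tree is almost surely finite and $\Pr(\xi_n\ne0)\to0$. By the Cauchy--Schwarz
inequality, $\Ex|\xi_n|\to0$. Now \eqref{eq:score} gives $y_{h,r}=0$ for all $r$.
This contradiction proves the claim.

Apply the analytic implicit function theorem to $x-F_B(x)$, viewed as a map from
$\mathcal S$ to $\mathcal Z$. On a ball around $B_0$, we get a fixed point
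$\widetilde G(B)\in\mathcal S$ of $F_B$ that is analytic in $B$, with
$\widetilde G(B_0)=G$. Shrink the ball so that $\widetilde G(B)>0$ and, using the
continuity of $G(B)$, so that the heads outside $A$ remain unsafe. Let
$\rho_E(B)=\rho(F'_B(\widetilde G(B))_E)$. This is a simple eigenvalue, so it is
analytic in $B$.

Let $h\in A$. We have $G(B)\le\widetilde G(B)$, and the rows of $\widetilde G(B)$
sum to $1$. As the safe heads form a closed set, $h$ is safe at $B$ exactly when
$G(B)=\widetilde G(B)$ on $V_{R(h)}$. This gives (b), and (a) follows from
Lemma~\ref{lem:lfp}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A$ and the functions $\rho_E$ from Lemma~\ref{lem:analytic}. Call a block
$E\subseteq V_A$ \emph{flat} if $\rho_E\equiv1$. Otherwise, let $P_E(w)$ be the
nonzero homogeneous term of least degree (possibly degree $0$) in the Taylor series
of $\rho_E(B_0+w)-1$. Call $E$ \emph{even} or \emph{odd} according to the degree of
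$P_E$.

Call a head $h$ \emph{unstable} if $h\notin A$ or if $V_{R(h)}$ contains an odd
block. The head $h_0$ is unstable. Choose an unstable head $h$ with $R(h)$ minimal.
Let $C$ be its class, and let $D=R(h)\setminus C$. The set $D$ is closed and
contains no unstable head. Thus $D\subseteq A$, and every block in $V_D$ is flat or
even.

Let $\tau$ be the type whose safe heads are those of $D$ and whose critical blocks
are the flat blocks in $V_D$. If $h$ has type $\tau$ at some interior MAB, let $k^*$
be its favorite there. By Corollary~\ref{cor:fav}, the choice of MAB does not matter.
If there is no such MAB, let $k^*$ be any arm.

Almost every $w\in[-1,1]^K$ has distinct coordinates and satisfies $P_E(w)\ne0$ for
all blocks $E$ that are not flat. Fix such a $w$, and write $B_\pm=B_0\pm tw$. Among
the $m$ best arms of $B_0$, let $k_+$ be the one that maximizes $w_k$, and let $k_-$
be the one that minimizes it. Then $k_+\ne k_-$. For all sufficiently small $t>0$,
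the unique best arm of $B_\pm$ is $k_\pm$, and $\rho_E(B_\pm)-1$ has the sign of
$P_E(\pm w)$ whenever $E$ is not flat.

We claim that, for such $t$, if $k^*\notin\{k_+,k_-\}$, then $M$ fails on $B_+$ or on
$B_-$. Since $V_D$ has no odd block, Lemma~\ref{lem:analytic} shows that each head in
$D$ has the same type at $B_+$ as at $B_-$. There are two cases.

(1) Some head in $D$ is unsafe at both $B_+$ and $B_-$. Then it has the same favorite
at both. This arm cannot equal both $k_+$ and $k_-$, so $M$ fails on one of the two
MABs, by Corollary~\ref{cor:fav}.

(2) All heads in $D$ are safe at both. Then the critical blocks in $V_D$ are exactly
the flat ones. Since $h$ is unstable, it is unsafe at one of $B_+$ and $B_-$: either
$h\notin A$, or an odd block in $V_{R(h)}$ has $\rho_E>1$ at one of them. At that MAB
all of $C$ is unsafe, so $h$ has type $\tau$ and favorite $k^*$. This is not the best
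arm, so $M$ fails there.

This proves the claim. For uniform $w$, the probability that $k^*\in\{k_+,k_-\}$ is
at most $2/m$. Since $w$ and $-w$ have the same distribution, Fatou's lemma gives
\[
\liminf_{t\to0}2\,\Fail(M,B_0,t)\ \ge\
\liminf_{t\to0}\Pr(M\text{ fails on $B_+$ or on $B_-$})\ \ge\ 1-\frac2m .
\]
For the last statement of the theorem, take $B_0=(1/2,\dots,1/2)$.
\end{proof}

\subsection{TWO ARMS}

For two arms the bound of Theorem~\ref{thm:main} is $0$, and we shall see that an
optimal PPDA exists. But it cannot converge quickly.

\begin{theorem}\label{thm:sqrt}
Let $B$ and $B'$ be interior MABs that differ only in the mean of arm $k$. Suppose
that $k$ is not a best arm of $B$ and is the unique best arm of $B'$. If a PPDA $M$
does not fail on $B$, then $\Reg(M,B',N)=\Omega(\sqrt N)$. In particular, an optimal
PPDA for two arms has regret $\Omega(\sqrt N)$ on every interior MAB with
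$\mu_1\ne\mu_2$.
\end{theorem}

The reason is that, to pull arm $k$ rarely on $B$, the automaton needs a very long
subroutine that never pulls $k$. This subroutine takes just as long on $B'$.

\begin{proof}
Let $D$ be the closed set of heads $g$ such that $\gamma^k$ vanishes on $R(g)$. If
$h_0\in D$, then $M$ never pulls $k$, and its regret on $B'$ is linear. So assume
that $h_0\notin D$. Working at $B$, put
\[
\chi=\lambda+\sum_{g\in D}\phi_g,\qquad
u=\sum_{n\ge0}\sum_{h\notin D}(W^n)_{h_0,h}.
\]
Sum \eqref{eq:series} over the arms, and cut each path where it first enters $D$.
Since the rows of $W$ sum to at most $2$, we get $1=\phi_{h_0}\le2\chi u$.

From each $h\notin D$ there is a path to a head that can pull $k$. So there are $\ell$
and $c>0$ such that $\sum_{j=0}^{\ell}(W^j\gamma^k)_h\ge c$ for all $h\notin D$ and
$\lambda\le1/2$. By \eqref{eq:series},
\[
(\ell+1)\,\phi^k_{h_0}\ \ge\ c\lambda u\ \ge\ \frac{c\lambda}{2\chi}.
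\]
If $\chi=O(\lambda)$, then $\phi^k_{h_0}\asymp1$, and $M$ fails on $B$ by
Lemma~\ref{lem:tauber}. Hence $\phi_g$ is not $O(\lambda)$ for some $g\in D$. By
Proposition~\ref{prop:type}(a), $\phi_g\gtrsim\sqrt\lambda$. By part (b),
$\phi^j_g\gtrsim\sqrt\lambda$ for some arm $j\ne k$.

A call of $g$ never pulls $k$, so $\phi^j_g$ is the same at $B'$ as at $B$. By
\eqref{eq:down}, $\phi^j_{h_0}\gtrsim\sqrt\lambda$ at $B'$. Proposition~\ref{prop:type}
and Lemma~\ref{lem:tauber} now give $\nu_j(N)=\Omega(\sqrt N)$ at $B'$, where $j$ is not
a best arm.

For the last statement, take the given MAB as $B'$, and obtain $B$ by lowering its
larger mean to half of its smaller mean.
\end{proof}

\section{PROTOCOLS THAT MATCH THE LOWER BOUNDS}

We describe our PPDAs as recursive programs. In this section, MABs need not be
interior. We use a standard fact about a branching process in which each individual
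has two children with probability $p$, and none otherwise. It dies out almost surely if
$p\le1/2$, its expected size is $1/(1-2p)$ if $p<1/2$, and it survives with probability
$(2p-1)/p$ if $p>1/2$.

Like Cover (1968), we separate tests by long stretches of exploitation. Having no clock,
we generate the stretches by nested critical recursion, a familiar source of heavy tails
(Br\'azdil et al.\ 2015; Banderier and Drmota 2015).
\begin{itemize}
\item $\Play(k,0)$ pulls arm $k$ once.
\item For $\ell\ge1$, $\Play(k,\ell)$ tosses a fair coin. On heads it calls
$\Play(k,\ell-1)$. On tails it calls $\Play(k,\ell)$ twice.
\end{itemize}
This procedure returns almost surely, after at least one pull. The probability $s_\ell$
that it contains a marked pull satisfies
$s_\ell=\frac12s_{\ell-1}+\frac12(2s_\ell-s_\ell^2)$. So $s_\ell^2=s_{\ell-1}$, and
$s_\ell=\lambda^{2^{-\ell}}$. By a \emph{streak} we mean a call of $\Play$ made by another
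procedure.

We also use the following observation. Consider a sequence of disjoint pieces of the run,
each of which contains a mark with probability $s$, given the history up to its start. The
probability that the first mark of the run falls in one of these pieces is $s$ times the
expected number of them that begin before the first mark. In particular, this expected
number is at most $1/s$.

\subsection{THE DUEL PROTOCOL}

Let $K=2$. The procedure $\Duel(i)$ has three steps.
\begin{enumerate}
\item Call $\Play(i,1)$.
\item Pull arm $i$ and then the other arm, getting rewards $x$ and $x'$.
\item With probability $1/2+(x-x')/4$, call $\Duel(i)$ twice.
\end{enumerate}
The \emph{duel protocol} calls $\Duel(1)$ and $\Duel(2)$ alternately, forever. The number of
pending calls plays the role of the counter in the elimination tournament of Liu and
Halpern.

\begin{theorem}\label{thm:duel}
On every two-armed MAB with $\Delta=|\mu_1-\mu_2|>0$, the duel protocol has regret at most
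$12\sqrt N/\Delta$ for all $N$. In particular, it is optimal.
\end{theorem}

\begin{proof}
Let $i$ be the better arm and $j$ the worse one. A call of $\Duel(i)$ is a branching process
with $p=1/2+\Delta/4$, so it never returns with probability
$2\Delta/(2+\Delta)\ge2\Delta/3$. The main loop therefore calls $\Duel(j)$ at most
$3/(2\Delta)$ times in expectation. Each of these calls is a branching process of expected
size $2/\Delta$. So the expected number of streaks on arm $j$ is at most $3/\Delta^2$, and the
first mark falls in one of them with probability at most $3\sqrt\lambda/\Delta^2$.

Every other pull of $j$ occurs in step 2, and is preceded by its own streak. At most
$1/\sqrt\lambda$ streaks begin before the first mark, in expectation. So the first mark falls on
such a pull with probability at most $\lambda/\sqrt\lambda$. Altogether,
$\phi^j_{h_0}\le4\sqrt\lambda/\Delta^2$. By \eqref{eq:abel}, $\nu_j(N)\le12\sqrt N/\Delta^2$.
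\end{proof}

\subsection{THE DECISION-LIST PROTOCOL}

With more arms, a stack can nest several tests in a fixed order of priority. We borrow a term
from Rivest (1987). A \emph{decision list} is a sequence $(P_1,k_1),\dots,(P_n,k_n)$, where
each $P_i$ is a real polynomial in the means and each $k_i$ is an arm. At $B$, the list
\emph{selects} $k_j$ if $j$ is the first index with $P_j(B)>0$.

\begin{proposition}\label{prop:list}
For every decision list of length $n$, there is a PPDA that has regret $O(N^{1-4^{-n}})$ on
each MAB at which the list selects a best arm.
\end{proposition}

\begin{proof}
A fixed number of pulls gives a bounded unbiased estimate $\widehat P_i$ of $P_i(B)$: replace
each power $\mu_k^a$ by a product of $a$ separate rewards from arm $k$. Choose $c>0$ so that
$c|\widehat P_i|\le1/4$ always. To \emph{toss coin $i$}, make these pulls and declare heads with
probability $1/2+c\widehat P_i$. The overall probability of heads is $1/2+cP_i(B)$.

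The procedure $\Test(0)$ does nothing. For $i\ge1$, $\Test(i)$ has three steps.
\begin{enumerate}
\item Call $\Play(k_i,2i)$.
\item Call $\Test(i-1)$.
\item Toss coin $i$, and on heads call $\Test(i)$ twice.
\end{enumerate}
The main loop calls $\Test(n)$ forever.

Let $j$ be the first index with $P_j(B)>0$. The streak in step 1 contains a mark with
probability $\pi_i=\lambda^{4^{-i}}$. For $i<j$, coin $i$ lands heads with probability at most
$1/2$, so by induction $\Test(i)$ returns almost surely. Let $\theta_i$ be the probability that it
contains a mark. Then $\theta_0=0$, and for $1\le i<j$,
\[
\theta_i\le\pi_i+\theta_{i-1}+O(\lambda)+\tfrac12(2\theta_i-\theta_i^2).
\]
Thus $\theta_i^2\le2(\pi_i+\theta_{i-1})+O(\lambda)$. By induction,
$\theta_i=O(\sqrt{\pi_i})=O(\pi_{i+1}^2)$.

Each call of $\Test(j)$ starts with a streak, so at most $1/\pi_j$ of these calls begin before the
first mark, in expectation. Hence the first mark falls in step 2 or in the coin toss of such a call
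with probability $O((\theta_{j-1}+\lambda)/\pi_j)=O(\pi_j)$.

A call of $\Test(j)$ never returns with some probability $u>0$. So the expected number of outermost
calls of $\Test(j)$ is at most $1/u$. Each call of $\Test(i)$ with $i>j$ leads, through successive uses
of step 2, to an outermost call of $\Test(j)$, and at most $n$ calls lead in this way to the same one.
So there are at most $n/u$ calls with $i>j$, in expectation. The first mark falls in step 1 or in the
coin toss of one of them with probability $O(\pi_n)$.

All remaining pulls belong to step 1 of $\Test(j)$, and are pulls of $k_j$. Since $\pi_j\le\pi_n$, we
get $\phi^k_{h_0}=O(\pi_n)$ for all $k\ne k_j$. Now apply \eqref{eq:abel}.
\end{proof}

Our first application explains why Theorem~\ref{thm:main} has to look near ties.

\begin{corollary}\label{cor:gap}
For all $K$ and $0<\Delta<1$, there is a PPDA with sublinear regret on every MAB whose best mean
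exceeds all the other means by at least $\Delta$.
\end{corollary}

\begin{proof}
Choose an integer $\kappa$ with $(K-1)(1-\Delta)^\kappa<1$, and list the pairs
$(\mu_k^\kappa-\sum_{j\ne k}\mu_j^\kappa,\ k)$. At most one of these polynomials is positive. The one
for the best arm is positive, since $\mu_j\le(1-\Delta)\mu^*$ for every other arm $j$.
\end{proof}

The second shows that the constant in Theorem~\ref{thm:main} is exact.

\begin{theorem}\label{thm:tight}
Let $B_0$ be an interior MAB with exactly $m\ge2$ best arms, and let $\eta>0$. There is a PPDA $M$ such
that, for all sufficiently small $t>0$,
\[
\Fail(M,B_0,t)\le\frac12-\frac1m+\eta .
\]
\end{theorem}

\begin{proof}
We may assume that the best arms are $1,\dots,m$. For $k\le m$ and positive integers $L$ and $\kappa$,
put
\[
z_k=\mu_k-\mu_1+L(\mu_2-\mu_1),\qquad
P_k=z_k^{2\kappa}-\sum_{j\le m,\ j\ne k}z_j^{2\kappa}.
\]
Use the list $(\mu_1-\mu_2,1),(P_1,1),\dots,(P_m,m)$. Its polynomials are homogeneous in the differences
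of the first $m$ means, so their signs at $B_0+tw$ do not depend on $t>0$. For small $t$, the best arm of
$B_0+tw$ is the $k\le m$ that maximizes $w_k$.

If $w_1>w_2$, the list selects arm $1$. The probability that $w_1>w_2$ and arm $1$ is not best is
$1/2-1/m$.

If $w_2>w_1$, then all the $z_k$ are positive once $L$ is large enough. Fix $L$ so that this holds outside
a set of directions $w$ of probability $\eta/2$. The $z_k$ are ordered like the means and are almost surely
distinct. So when they are all positive, the polynomial $P_k$ of the best arm is positive once $\kappa$ is
large enough. Fix $\kappa$ so that this holds outside a further set of probability $\eta/2$. At most one
$P_k$ is positive, so outside these two sets the list selects the best arm.
Proposition~\ref{prop:list} completes the proof.
\end{proof}

\section{DISCUSSION}

The non-optimality theorem of Liu and Halpern extends from finite automata to pushdown automata exactly when
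there are at least three arms. In that case the obstacle is the way in which memory is accessed, since the
amount of memory is unlimited. An agent who must finish her most recent line of inquiry before returning to
an earlier one can settle a contest between two arms, or a contest whose margin is known in advance. She
cannot settle every close contest among three.

Liu and Halpern argue that behavior that looks irrational, such as staying with a ``lucky'' arm, can be a
sensible response to limited resources. For pushdown agents, one such behavior is forced. The proof of
Theorem~\ref{thm:sqrt} shows that, on an interior two-armed MAB with distinct means, every optimal PPDA has
a positive probability of starting an uninterrupted stretch on the worse arm whose expected length is
infinite.

Some questions remain. We do not know the best regret exponent in the setting of Corollary~\ref{cor:gap}, or
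the best dependence on $\Delta$ in Theorem~\ref{thm:duel}. It would also be interesting to know whether, for
$m\ge4$, a single PPDA can attain the constant $1/2-1/m$.

\begin{thebibliography}{99}

\bibitem{BD15}
Banderier, C. and M. Drmota (2015).
Formulae and asymptotics for coefficients of algebraic functions.
\emph{Combinatorics, Probability and Computing} 24(1), 1--53.

\bibitem{BOS23}
Berg, T., O. Ordentlich, and O. Shayevitz (2023).
Statistical inference with limited memory: a survey. arXiv:2312.15225.

\bibitem{BKKV15}
Br\'azdil, T., S. Kiefer, A. Ku\v{c}era, and I. Huta\v{r}ov\'a Va\v{r}ekov\'a (2015).
Runtime analysis of probabilistic programs with unbounded recursion.
\emph{Journal of Computer and System Sciences} 81(1), 288--310.

\bibitem{C68}
Cover, T. M. (1968).
A note on the two-armed bandit problem with finite memory.
\emph{Information and Control} 12, 371--377.

\bibitem{CH70}
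Cover, T. M. and M. E. Hellman (1970).
The two-armed-bandit problem with time-invariant finite memory.
\emph{IEEE Transactions on Information Theory} 16(2), 185--195.

\bibitem{EKM06}
Esparza, J., A. Ku\v{c}era, and R. Mayr (2006).
Model checking probabilistic pushdown automata.
\emph{Logical Methods in Computer Science} 2(1).

\bibitem{EY09}
Etessami, K. and M. Yannakakis (2009).
Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations.
\emph{Journal of the ACM} 56(1).

\bibitem{HMR01}
He, C., B. Meini, and N. H. Rhee (2001).
A shifted cyclic reduction algorithm for quasi-birth-death problems.
\emph{SIAM Journal on Matrix Analysis and Applications} 23(3), 673--691.

\bibitem{LR85}
Lai, T. L. and H. Robbins (1985).
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics} 6(1), 4--22.

\bibitem{LPSY18}
Liau, D., E. Price, Z. Song, and G. Yang (2018).
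Stochastic multi-armed bandits in constant space.
In \emph{Proc.\ AISTATS 2018}. arXiv:1712.09007.

\bibitem{LH20}
Liu, X. and J. Y. Halpern (2020).
Bounded rationality in Las Vegas: probabilistic finite automata play multi-armed bandits.
In \emph{Proc.\ UAI 2020}. arXiv:2006.16950.

\bibitem{M61}
Minsky, M. L. (1961).
Recursive unsolvability of Post's problem of ``tag'' and other topics in theory of Turing machines.
\emph{Annals of Mathematics} 74(3), 437--455.

\bibitem{MP05}
Mossel, E. and Y. Peres (2005).
New coins from old: computing with unknown bias.
\emph{Combinatorica} 25(6), 707--724.

\bibitem{R87}
Rivest, R. L. (1987).
Learning decision lists.
\emph{Machine Learning} 2, 229--246.

\bibitem{R56}
Robbins, H. (1956).
A sequential decision problem with a finite memory.
\emph{Proceedings of the National Academy of Sciences} 42, 920--923.

\end{thebibliography}

\end{document}
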